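# A SHORT PROOF OF SAMPLED-DATA BOUNDARY STABILIZATION FOR 1-D TRANSPORT PDES WITH NON-LOCAL TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic showed that the backstepping boundary feedback for a scalar, linear transport equation with Volterra non-local terms achieves any prescribed exponential decay rate in the sup-norm under Zero-Order-Hold (ZOH), provided that all sampling intervals are short enough. We give a shorter, self-contained proof, for continuous coefficients and $C^1$ initial data. The sampling error is an integral against the difference of two translates of one fixed kernel. The closed loop is therefore a contraction in an exponentially weighted norm, and one fixed-point argument gives existence, uniqueness and decay of the boundary signal that determines the state. The notion of solution is the original one, except that differentiability is not required at the instants when a jump reaches the outlet. An example shows that this correction is unavoidable.

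**Keywords:** sampled-data control, transport PDEs, backstepping, contraction mapping.

## 1. Introduction

For linear finite-dimensional systems, a stabilizing feedback remains stabilizing when it is sampled fast enough and held between samples (see for instance [4]). For Partial Differential Equations (PDEs) the question is more delicate. Periodic sampling of abstract linear systems was studied in [9], and boundary control of parabolic PDEs in [7]. For hyperbolic PDEs, the work [6] treated arbitrary sampling schedules for the backstepping controller of [8]. Its main result (Theorem 2.1 in [6]) is that every decay rate is attained once the sampling intervals are sufficiently short. Later works deal with $2\times2$ systems, by means of looped-functionals [3] or event-triggering [10], and with Lyapunov conditions for abstract impulsive systems [2].

The only proof of Theorem 2.1 in [6] that we know is the original one. It reduces the closed loop to an Integral Delay Equation (IDE). It then solves the IDE locally by means of the existence theory in [5], excludes blow-up by an iterated estimate, and joins the solutions across sampling intervals. Finally, it differentiates the IDE and applies variation of constants and a small-gain argument to the resulting delay differential equation.

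The present work keeps the reduction and replaces all the subsequent steps by one application of Banach's fixed point theorem (Fact I). The feedback signal is a convolution, so delaying it amounts to translating its kernel, and a short translation changes the kernel little in $L^1$. The rest of the proof (Facts II and III) passes between the IDE and the PDE. It includes the uniqueness and regularity of the PDE solution, which are not verified in detail in [6]. Since we need no $C^1$ kernels, the proof covers all continuous coefficients. One requirement in the definition of solution in [6] cannot be met in general and has to be corrected (Remark 2.2(i)).

Several ingredients are borrowed. The kernels come from [8]. The IDE and the representation formula (3.4) come from [5,6], where weighted sup-norms are also used for stability estimates. Contraction in an exponentially weighted norm goes back to Bielecki [1], the view of a sample as a delayed value is that of [4], and the parametrization of solutions by the outlet value is familiar from flatness-based control [11]. Our contribution is the use of identity (3.3), which makes the entire sampled-data loop a contraction.

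The paper is organized as follows. The theorem is stated and discussed in Section 2 and proved in Section 3. Section 4 contains an example and Section 5 the conclusions. The standard construction of the kernels is recalled in the Appendix.

**Notation.**

* $\Re_+:=[0,+\infty)$, and $Z^+$ is the set of non-negative integers. We write $y[t]$ for the profile $y(t,\cdot)$, and $\|\cdot\|_\infty$ for the supremum of the absolute value of a function.
* A function is piecewise continuous if it has finite one-sided limits and finitely many discontinuities in each compact set. The symbols $\partial_t^+$ and $\partial_z^-$ denote right and left derivatives.
* $\Delta:=\{(z,s):0\le z\le s\le1\}$. For $q_1,q_2\in C^0(\Delta)$ we set $(q_1\star q_2)(z,s):=\int_z^s q_1(z,w)q_2(w,s)\,dw$.
* $\mathcal K$ is the class of $q\in C^0(\Delta)$ whose derivative $Dq$ in the direction $(1,1)$ exists and extends continuously to $\Delta$. It contains $C^1(\Delta)$.

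## 2. Main Result

Let $g,p\in C^0([0,1])$ and $f\in C^0([0,1]^2)$. The plant is

$$\frac{\partial y}{\partial t}(t,z)+\frac{\partial y}{\partial z}(t,z)=g(z)y(t,1)+\int_z^1f(z,s)y(t,s)\,ds,\quad (t,z)\in\Re_+\times[0,1] \tag{2.1}$$

$$y(t,0)=u(t)-\int_0^1p(s)y(t,s)\,ds,\quad t\ge0 \tag{2.2}$$

The backstepping kernels are the unique $k,l\in\mathcal K$ with

$$l(z,1)=-g(z),\qquad Dl=f+f\star l,\qquad l=k+l\star k \tag{2.3}$$

These are equations (2.8) and (2.10) of [6]. The kernels are taken there to be $C^1$, which forces $g\in C^1$, whereas in $\mathcal K$ they always exist (see the Appendix). They define the mutually inverse operators

$$(K\varphi)(z):=\varphi(z)-\int_z^1k(z,s)\varphi(s)\,ds,\qquad (L\varphi)(z):=\varphi(z)+\int_z^1l(z,s)\varphi(s)\,ds$$

A sampling schedule is an increasing sequence $\{\tau_i\}_{i\in Z^+}$ with $\tau_0=0$ and $\tau_i\to+\infty$. The ZOH controller is

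$$u(t)=\int_0^1\big(p(s)+k(0,s)\big)y(\tau_i,s)\,ds,\quad t\in[\tau_i,\tau_{i+1}),\ i\in Z^+ \tag{2.4}$$

Set $S:=\{\tau_i:i\in Z^+\}\cup\{1+\tau_i:i\in Z^+\}$, and define two subsets of $\Re_+\times[0,1]$:

$$B:=\{t-z\ne\tau_i\text{ for all }i\},\qquad A:=\{t-z\notin S,\ \ t\ne1+\tau_i\text{ for all }i\}$$

We call $y:\Re_+\times[0,1]\to\Re$ a *solution* with initial condition $y_0$ if:

a) each $y(\cdot,z)$ is piecewise continuous and right differentiable;

b) each $y[t]$ is piecewise continuous and left continuous;

c) $y$ is continuous on $B$ and $C^1$ on $A$;

d) $\partial_z^-y$ exists and is finite on $\Re_+\times(0,1]$;

e) both partial derivatives of $y$ are bounded on bounded subsets of $A$;

f) (2.1) holds on $A$, (2.2) and (2.4) hold, and $y(0,z)=y_0(z)$ for $z\in(0,1]$.

**Theorem 2.1:** *Let $g,p,f$ be continuous and let $\sigma>0$. There are constants $T,G>0$ such that, for each $y_0\in C^1([0,1])$ and each sampling schedule with $\sup_i(\tau_{i+1}-\tau_i)\le T$, the closed loop (2.1), (2.2), (2.4) has exactly one solution in the sense of a)–f), and*

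$$\|y[t]\|_\infty\le G\exp(-\sigma t)\|y_0\|_\infty,\quad t\ge0 \tag{2.5}$$

The constants are explicit. Define

$$\tilde k(s):=p(s)+k(0,s)+\int_0^s\big(p(w)+k(0,w)\big)l(w,s)\,dw\quad\text{for }s\in[0,1]$$

and *extend $\tilde k$ by zero* to $\Re$. One may take $G=e^\sigma(1+\|k\|_\infty)(1+\|l\|_\infty)$ and any $T>0$ for which

$$\gamma(\sigma,T):=\sup_{0\le h\le T}\int_\Re e^{\sigma s}\,\big|\tilde k(s-h)-\tilde k(s)\big|\,ds<1 \tag{2.6}$$

Such a $T$ exists. Indeed, $\tilde k$ is bounded, compactly supported and continuous except at $0$ and $1$, so the integral tends to zero with $h$ by dominated convergence.

The proof rests on two ideas.

**Idea 1:** The solutions of (2.1) are the functions $y[t]=L(v(t-\cdot))$, where $v$ is a scalar signal. The boundary condition says that, for $t\ge 0$, $v(t)$ is the sampling error of the convolution of $\tilde k$ with $v$.

**Idea 2:** The map that sends $v$ to this error has gain at most $\gamma(\sigma,T)$ in the norm $\sup_te^{\sigma t}|v(t)|$.

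**Remark 2.2:**

**(i)** Properties a)–f) are those of [6], except that the lines $t=1+\tau_i$ are not removed from $A$ there. They must be removed. Take $g\equiv1$, $f\equiv0$, $p\equiv0$ and $y_0(z)=z$, so that $l\equiv-1$ and $Ky_0\equiv1$. By Fact II below, every solution has $y(t,1)=1$ for $t<1$ and $y(1,1)=0$, whatever the schedule. Thus the right-hand side of (2.1) jumps across $t=1$, and $y$ cannot be $C^1$ near any point $(1,z)$ with $0<z<1$.

The correction loses nothing else. A solution in the sense of [6], when there is one, is a solution in our sense, so it is unique and satisfies (2.5). Moreover, our solution satisfies (2.1) at *every* point with $z>0$ when the derivatives are read as $\partial_t^+$ and $\partial_z^-$.

**(ii)** If $\tilde k$ is $C^1$ on $[0,1]$, then bounding the integral in (2.6) by the total variation of $\tilde k$ gives

$$\gamma(\sigma,T)\le Te^{\sigma(1+T)}\Big(|\tilde k(0)|+|\tilde k(1)|+\int_0^1|\tilde k'(s)|\,ds\Big)$$

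For this case, Remark 2.2 in [6] gives a different sufficient condition on $T$, which we do not rederive. Neither condition implies the other. The condition of [6] is better for $\tilde k=1$ on $[0,1]$, $T=1/2$ and small $\sigma$, while (2.6) is better in the example of Section 4.

## 3. Proof of Theorem 2.1

Fix $y_0$ and a schedule, and set $v_0(-z):=(Ky_0)(z)$ for $z\in[0,1]$. For a locally bounded Borel function $v:[-1,+\infty)\to\Re$, the convolution

$$U(t):=\int_0^1\tilde k(s)v(t-s)\,ds,\quad t\ge0 \tag{3.1}$$

is continuous. We study the IDE

$$v=v_0\ \text{ on }[-1,0),\qquad v(t)=U(\tau_i)-U(t)\ \text{ for }t\in[\tau_i,\tau_{i+1}),\ i\in Z^+ \tag{3.2}$$

The first fact contains the whole stability analysis.

**Fact I:** *Suppose that $\sup_i(\tau_{i+1}-\tau_i)\le T$ and $\gamma:=\gamma(\sigma,T)<1$. Then (3.2) has a unique locally bounded Borel solution, and $|v(t)|\le e^{-\sigma t}\|v_0\|_\infty$ for all $t\ge-1$.*

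**Proof of Fact I:** Fix $r>0$. The bounded Borel functions on $[-1,r]$ that equal $v_0$ on $[-1,0)$ form a complete metric space under the norm $\|v\|_\sigma:=\sup_te^{\sigma t}|v(t)|$. Let $\Phi$ be the self-map of this space defined by the right-hand sides of (3.2). For $t\in[\tau_i,\tau_{i+1})\cap[0,r]$ and $h:=t-\tau_i\le T$, a shift of the integration variable in $U(\tau_i)$ gives

$$(\Phi v)(t)=\int_0^{1+h}\big(\tilde k(s-h)-\tilde k(s)\big)\,v(t-s)\,ds \tag{3.3}$$

Since $e^{\sigma t}|v(t-s)|\le e^{\sigma s}\|v\|_\sigma$, we get $e^{\sigma t}|(\Phi v)(t)|\le\gamma\|v\|_\sigma$ on $[0,r]$. As (3.3) is linear, the same bound holds for differences, so $\Phi$ is a contraction. Its unique fixed point satisfies $\|v\|_\sigma\le\max(\|v_0\|_\infty,\gamma\|v\|_\sigma)$, and hence $\|v\|_\sigma\le\|v_0\|_\infty$. Formula (3.3) uses no values of $v$ after time $t$, so the fixed points for different $r$ agree. ◁

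The next fact identifies the closed loop with (3.2), for any schedule. For a piecewise continuous, right continuous $v:[-1,+\infty)\to\Re$, define

$$y_v(t,z):=v(t-z)+\int_z^1l(z,s)v(t-s)\,ds \tag{3.4}$$

and let $F(t,z)$ be the right-hand side of (2.1) evaluated at $y_v$.

**Fact II:**

*(i) For $t\ge0$ and $0\le z\le z+h\le1$,*

$$y_v(t+h,z+h)-y_v(t,z)=\int_0^hF(t+\theta,z+\theta)\,d\theta \tag{3.5}$$

*(ii) $y_v$ satisfies the initial condition and (2.2), (2.4) if and only if $v$ solves (3.2).*

*(iii) Every solution $y$ equals $y_v$ with $v(t):=y(t+1,1)$.*

**Proof of Fact II:** (i) On the characteristic $t=\xi+z$, formula (3.4) reads

$$y_v=v(\xi)+\int_{\xi+z-1}^{\xi}l(z,z+\xi-w)v(w)\,dw$$

This is continuous in $z$. Except at finitely many points, its derivative is

$$-l(z,1)v(t-1)+\int_z^1Dl(z,s)v(t-s)\,ds \tag{3.6}$$

By (2.3) and Fubini's theorem, (3.6) equals $F(t,z)$ for all $(t,z)$.

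(ii) Formula (3.4) says that $v(t-\cdot)=Ky_v[t]$. At $t=0$, this shows that the initial condition is equivalent to $v=v_0$ on $[-1,0)$. By the definition of $\tilde k$ and Fubini's theorem, $U(t)=\int_0^1(p(s)+k(0,s))y_v(t,s)\,ds$. So (2.4) means $u(t)=U(\tau_i)$, while

$$v(t)=(Ky_v[t])(0)=y_v(t,0)+\int_0^1p(s)y_v(t,s)\,ds-U(t)$$

Thus (2.2) means $v(t)=U(\tau_i)-U(t)$.

(iii) The difference $d:=y-y_v$ vanishes at $z=1$ and is right continuous in $t$. It is locally bounded by a), c) and e), because $A\cap\{t\le r\}$ is a finite union of convex sets. Integrate (2.1) along the characteristic from $(t,z)$ to the outlet and subtract (3.5). This gives

$$d(t,z)=-\int_z^1\int_w^1f(w,s)\,d(t-z+w,s)\,ds\,dw$$

first for $t-z\notin S$, and then for all $(t,z)$ by right continuity. If $(t,z)$ lies in the bounded region $\{t-z\le r\}$, so do all the points at which $d$ is evaluated on the right. Starting from a bound $|d|\le C$ in this region, induction gives $|d(t,z)|\le C\|f\|_\infty^n(1-z)^n/n!$ for every $n$. Hence $d=0$. ◁

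It remains to check smoothness, which plays no part in the decay estimate.

**Fact III:** *If $v$ is a locally bounded Borel solution of (3.2), then $y_v$ is a solution of the closed loop.*

**Proof of Fact III:** Since $k\in\mathcal K$ and $(Ky_0)(z)=y_0(z)-\int_0^{1-z}k(z,z+\theta)y_0(z+\theta)\,d\theta$, the function $v_0$ is $C^1$. Since $U$ is continuous, (3.2) shows that

$$v=c+\sum_iJ_i\mathbf 1_{[\tau_i,+\infty)}$$

where the $J_i$ are the jumps of $v$, the function $c$ is continuous, $c=v_0$ on $[-1,0]$, and $c+U$ is constant on $\Re_+$. In particular, Fact II applies to $v$.

The function $c$ is locally Lipschitz. Indeed, let $\delta(t):=|c(t+h)-c(t)|$ with $0<h\le1$. For $0\le t\le r$, (3.1) gives

$$\delta(t)\le\|\tilde k\|_\infty\int_{-1}^t|v(s+h)-v(s)|\,ds\le Ch+\|\tilde k\|_\infty\int_0^t\delta(s)\,ds$$

Here $C$ is independent of $h$, because $v_0$ is Lipschitz and $v$ is bounded, with finitely many jumps, on $[-1,r+1]$. Gronwall's inequality gives $\delta(t)\le Ch\exp(r\|\tilde k\|_\infty)$.

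For $q\in C^0(\Delta)$, the function $I_q(t,z):=\int_z^1q(z,s)v(t-s)\,ds$ is continuous. Treating $c$ and each step separately, we obtain

$$\partial_t^+I_q(t,z)=\int_{t-1}^{t-z}q(z,t-w)\dot c(w)\,dw+\sum_{i:\ t-1<\tau_i\le t-z}J_i\,q(z,t-\tau_i) \tag{3.7}$$

Both terms are locally bounded, and the first is continuous. We use (3.7) twice.

* With $q(z,s)=\tilde k(s)$ and $z=0$ we have $I_q=U$. Hence $v$ has a locally bounded right derivative, which is continuous outside $S$.
* With $q=l$ we have $y_v=v(t-z)+I_l$. Hence $y_v$ satisfies a) and b) and is continuous on $B$, and $\partial_t^+y_v$ is locally bounded and continuous on $A$.

Next, let $0<h\le z$. By (3.5),

$$y_v(t,z)-y_v(t,z-h)=\int_0^hF(t+\theta,z-h+\theta)\,d\theta-\big(y_v(t+h,z)-y_v(t,z)\big)$$

By (3.6), $F=g(z)v(t-1)+I_{Dl}$, and $v$ is right continuous. Dividing by $h$ and letting $h\to0^+$ therefore gives

$$\partial_z^-y_v=F-\partial_t^+y_v\quad\text{on }\Re_+\times(0,1]$$

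This proves d). The right-hand side is locally bounded and continuous on $A$. A continuous function with a continuous one-sided derivative is $C^1$, so c), e) and (2.1) on $A$ follow. Fact II(ii) gives the rest of f). ◁

**Proof of Theorem 2.1:** Choose $T$ as in (2.6) and let $v$ be given by Fact I. By Fact III, $y_v$ is a solution. By Fact II, every solution arises from a solution of (3.2), and so equals $y_v$. Finally, (3.4) and Fact I give

$$\|y_v[t]\|_\infty\le(1+\|l\|_\infty)\,e^{-\sigma(t-1)}\|v_0\|_\infty\le e^\sigma(1+\|l\|_\infty)(1+\|k\|_\infty)\,e^{-\sigma t}\|y_0\|_\infty$$

which is (2.5). ◁

## 4. Illustrative Example

We revisit the open-loop unstable plant simulated in [6]:

$$\frac{\partial y}{\partial t}(t,z)+\frac{\partial y}{\partial z}(t,z)=e^zy(t,1),\qquad y(t,0)=u(t)$$

Here $l(z,s)=-e^{1+z-s}$, and $\tilde k(s)=-e^{1-s}$ on $[0,1]$. Let $\sigma>1$ and $T\le1$, and put $E(x):=(e^{(\sigma-1)x}-1)/(\sigma-1)$. Splitting the integral in (2.6) at $s=h$ and $s=1$ gives an increasing function of $h$, so

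$$\gamma(\sigma,T)=e\Big[(e^T-1)E(1)+\big(2+e^T(e^{\sigma-1}-1)\big)E(T)\Big]$$

In particular, $\gamma(1.3,\,0.1)\approx0.992<1$. The rate $\sigma=1.3$ is therefore guaranteed for every schedule whose intervals do not exceed $0.1$. For the same data, the condition in [6] guarantees the rates $\sigma<1.058$.

## 5. Concluding Remarks

The stabilization theorem of [6], with the corrected notion of solution, follows from the continuity of translation in $L^1$ and the contraction principle. The argument also explains why every decay rate is attainable. After the backstepping transformation, the sampling error is the only signal fed back into the transport equation, and its gain tends to zero with $T$ in every exponentially weighted sup-norm. Systems of PDEs with boundary reflections, in which further feedback paths remain, are not treated here.

## Appendix: The Kernels

Integration along diagonals shows that the first two equations of (2.3) are equivalent to the following equation for $l\in C^0(\Delta)$:

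$$l(z,s)=-g(z+1-s)-\int_0^{1-s}(f+f\star l)(z+h,s+h)\,dh$$

If $Q$ is the linear part of the right-hand side, induction gives $|(Q^nq)(z,s)|\le\|q\|_\infty\|f\|_\infty^n(1-s)^n/n!$. Hence there is exactly one solution $l$, and it belongs to $\mathcal K$.

The $\star$-powers of $l$ satisfy $\|l^{\star n}\|_\infty\le\|l\|_\infty^n/(n-1)!$. So the third equation of (2.3) has the unique solution $k=\sum_{n\ge1}(-1)^{n-1}l^{\star n}$. It satisfies $l-k=l\star k=k\star l$, which gives $LK=KL=I$. Shifting the integration variable together with $z$ and $s$ shows that $D(q_1\star q_2)=Dq_1\star q_2+q_1\star Dq_2$. Therefore $\|Dl^{\star n}\|_\infty\le n\|Dl\|_\infty\|l\|_\infty^{n-1}/(n-1)!$, and $k\in\mathcal K$.

## References

[1] Bielecki, A., "Une remarque sur la méthode de Banach-Cacciopoli-Tikhonov dans la théorie des équations différentielles ordinaires", *Bulletin de l'Académie Polonaise des Sciences, Cl. III*, 4, 1956, 261–264.

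[2] Briat, C., F. Ferrante and C. Prieur, "Uniform Exponential Stability Analysis of Impulsive Linear Time-Invariant Systems on Banach and Hilbert Spaces: Non-Coercive and Coercive Stability Conditions", arXiv:2607.17260, 2026.

[3] Davó, M. A., D. Bresch-Pietri, C. Prieur and F. Di Meglio, "Stability Analysis of a 2×2 Linear Hyperbolic System With a Sampled-Data Controller via Backstepping Method and Looped-Functionals", *IEEE Transactions on Automatic Control*, 64, 2019.

[4] Fridman, E., A. Seuret and J.-P. Richard, "Robust Sampled-Data Stabilization of Linear Systems: An Input Delay Approach", *Automatica*, 40, 2004, 1441–1446.

[5] Karafyllis, I. and M. Krstic, "On the Relation of Delay Equations to First-Order Hyperbolic Partial Differential Equations", *ESAIM: Control, Optimisation and Calculus of Variations*, 20, 2014, 894–923.

[6] Karafyllis, I. and M. Krstic, "Sampled-Data Boundary Feedback Control of 1-D Hyperbolic PDEs with Non-Local Terms", arXiv:1702.08661, 2017. (All comments and equation numbers refer to the arXiv version.)

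[7] Karafyllis, I. and M. Krstic, "Sampled-Data Boundary Feedback Control of 1-D Parabolic PDEs", arXiv:1701.01955, 2017.

[8] Krstic, M. and A. Smyshlyaev, "Backstepping Boundary Control for First-Order Hyperbolic PDEs and Application to Systems with Actuator and Sensor Delays", *Systems & Control Letters*, 57, 2008, 750–758.

[9] Logemann, H., R. Rebarber and S. Townley, "Stability of Infinite-Dimensional Sampled-Data Systems", *Transactions of the American Mathematical Society*, 355, 2003, 3301–3328.

[10] Somathilake, E. and M. Diagne, "Observer-Based Performance-Barrier Event-Triggered Control of 2×2 Linear Hyperbolic PDEs", arXiv:2604.02508, 2026.

[11] Woittennek, F. and J. Rudolph, "Controller Canonical Forms and Flatness Based State Feedback for 1D Hyperbolic Systems", *IFAC Proceedings Volumes*, 45, 2012.
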